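# Gaussian-binary RBMs simulate linear-size DBNs at finite resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian-binary restricted Boltzmann machine (GB-RBM) is a strongly constrained mixture of Gaussians, and further hidden layers are the usual remedy. We show that a single hidden layer with freely chosen visible variance can replace them at polynomial cost, if the deep model has linear size and the data are recorded at finite resolution. Let each of $m$ visible variables be quantized to $Q$ levels. Consider a deep belief network (DBN) with $O(m)$ binary hidden units, arbitrary depth, unrestricted weights, and fixed-variance Gaussian or other monotone one-parameter visible units. Then a GB-RBM with $\mathrm{poly}(m,Q,1/\epsilon)$ hidden units gives every quantized observation at least $e^{-\epsilon}$ times its probability under the DBN. For DBNs with two hidden layers and for Gaussian deep Boltzmann machines, $O(m\log m)$ hidden units are allowed. Every quantized mixture of $n$ product distributions is approximated arbitrarily well with $5mnQ$ hidden units, which for fixed $n$ is the optimal order. The constructions store latent variables in digits of the visible variables that the quantizer discards. They do not make the unquantized density of the RBM close to the target.

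## 1. Introduction

Restricted Boltzmann machines (RBMs) and deep belief networks (DBNs, Hinton et al., 2006) usually model real-valued data through Gaussian visible units. The resulting GB-RBM is a Gaussian mixture whose means are the subset sums of the weight vectors, up to a shift. The same parameters also fix the mixing coefficients (Wang et al., 2014). Krause et al. (2013) took this rigidity as their starting point. They proved that a second hidden layer overcomes it: under mild conditions, $2n+1$ hidden units suffice for any mixture of $n$ product distributions from the family of the visible units. This leaves open how much of that power is due to the second layer.

Later work gave error bounds for DBNs (Sieber & Gehringer, 2022) and studied universal approximation by GB-RBMs through feedforward networks (Gu et al., 2022). These results do not provide small RBMs in high dimension, and what is known about efficiency points the other way. Binary RBMs with polynomially bounded weights need exponentially many hidden units for inner product modulo two (Martens et al., 2013). Reinhart & De les Coves (2026) separate shallow from deep binary Boltzmann machines under complexity assumptions. Moreover, the log-density of a GB-RBM is a quadratic plus a network with one hidden layer, and such networks can be exponentially less efficient than deeper ones (Eldan & Shamir, 2016).

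Real-valued data, however, are recorded with finite precision. The likelihood of a record is the integral of the density over a quantization cell (Theis et al., 2016), and a GB-RBM can use this integral to sum over latent variables. Our main result is that a DBN with $S$ hidden units, $T$ of them in directed layers, is matched up to $\epsilon$ in log-likelihood on every quantized observation by a GB-RBM with

$$8^{S/m}\,(mSQ/\epsilon)^{O(1+T/m)}$$

hidden units. The visible units of the DBN must come from monotone one-parameter families, but its weights and depth are unrestricted. To our knowledge, no polynomial simulation of deep models by a GB-RBM was known, nor a polynomial bound for quantized Gaussian mixtures.

Several ingredients have precedents. Hidden units with equal weights and staggered biases were used by Nair & Hinton (2010), and regularly spaced GB-RBM components are discussed by Melchior et al. (2017). Functions of integer linear forms were realized in binary RBMs by Martens et al. (2013) and Reinhart & De les Coves (2026). Large weights are handled by a decomposition of Hansen & Podolskii (2010). Information carried by the fine structure of real numbers has been observed in trained generators (Chu et al., 2017) and exploited in the theory of generative networks (Bailey & Telgarsky, 2018). Our contribution is to use such digits to marginalize inside an RBM.

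## 2. Background

We first fix the notion of approximation and the models, and then recall one classical result. Throughout, $[K]=\{0,\dots,K-1\}$, and $e_1,\dots,e_m$ are the unit vectors of $\mathbb R^m$.

### 2.1. Finite resolution

Let $Q\ge2$. The quantizer sends a real number to the index in $[Q]$ of its interval among

$$(-\infty,1),\ [1,2),\ \dots,\ [Q-1,\infty).$$

Applied coordinatewise, it partitions $\mathbb R^m$ into *cells* indexed by $y\in[Q]^m$. For a distribution $f$ on $\mathbb R^m$, let $f_Q(y)$ be the probability of cell $y$. We say that $p$ *matches $f$ up to $\epsilon$* if

$$p_Q(y)\ge e^{-\epsilon}f_Q(y)\qquad\text{for all }y\in[Q]^m. \tag{1}$$

Then the Kullback-Leibler divergence $\mathrm{KL}(f_Q\|p_Q)$ and the total variation distance of $f_Q$ and $p_Q$ are at most $\epsilon$. Moreover, $\mathrm{KL}(g\|p_Q)\le \mathrm{KL}(g\|f_Q)+\epsilon$ for every data distribution $g$ on $[Q]^m$.

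### 2.2. Restricted Boltzmann machines

A GB-RBM with $N$ hidden units has parameters $W\in\mathbb R^{m\times N}$, $b\in\mathbb R^m$, $c\in\mathbb R^N$ and $\sigma>0$. With $\mu(h)=b+Wh$, its joint distribution on $\mathbb R^m\times\{0,1\}^N$ is

$$p(v,h)\propto\exp\Big(-\frac{\|v\|^2}{2\sigma^2}+\frac{v^T\mu(h)}{\sigma^2}+c^Th\Big).$$

Equivalently,

$$p(v|h)=\mathcal N(v;\mu(h),\sigma^2I),\qquad p(h)\propto\exp\Big(\frac{\|\mu(h)\|^2}{2\sigma^2}+c^Th\Big). \tag{2}$$

By (2), the model is closed under translating $v$ and multiplying it by a positive scalar. The position and width of the quantization cells are therefore only a normalization.

For fixed $m$ and $Q$, let $\mathcal R(N)$ be the closure of the set of all $p_Q$, where $p$ ranges over the visible distributions of GB-RBMs with at most $N$ hidden units. There are finitely many cells. Hence (1) holds for some such RBM as soon as some $P\in\mathcal R(N)$ satisfies $P\ge e^{-\epsilon'}f_Q$ with $\epsilon'<\epsilon$.

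### 2.3. Deep belief networks

We use a slightly more general model than the usual DBN. A *network of type $(S,T)$* has $m$ visible units and $S\ge1$ binary hidden units $h$, of which $T$ are called directed. It is sampled as follows.

1. The other $S-T$ hidden units are drawn from a distribution whose logarithm is a polynomial of degree at most two.
2. The directed hidden units are drawn one after another. Each is one with probability $1/(1+e^{-t})$, where its input $t$ is an affine function of the hidden units drawn before it.
3. The visible units are drawn independently given $h$. The law of each depends on an affine function $t$ of $h$. It belongs to a family, indexed by an interval of values of $t$, that is stochastically nondecreasing in $t$.

Step 3 covers Gaussian units of fixed variance, truncated exponential units, and noise-free units that output $t$.

Every DBN with such visible units is of this form, with its top RBM in step 1. A DBN with two hidden layers has $T=0$. So does a deep Boltzmann machine with Gaussian visible units, since integrating these out leaves a quadratic energy, as in (2).

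### 2.4. Threshold functions

**Theorem 1** (Muroga et al., 1961)**.** *Every subset of $\{0,1\}^S$ cut out by an open or closed halfspace equals $\{h: w_0+\sum_i w_ih_i\ge0\}$ for some integers $w_0,\dots,w_S$ of absolute value at most $2^{O(S\log(2S))}$.*

## 3. Approximation properties

The argument has four parts.

- Lemmas 2 and 3 realize products of functions of integer linear forms on a grid, and then discard the low digits of the grid points.
- Theorems 4 and 5 store latent variables in these digits, first for mixtures and then for general graphical models. Corollary 6 applies this to circuits.
- Theorem 9 is the simulation of deep networks. Theorem 10 admits a wide top layer, and Corollary 11 replaces quantization by noise.
- Theorem 12 is a lower bound in terms of the resolution.

### 3.1. Distributions on a grid

Call a list $u_1,\dots,u_R\in\mathbb Z^m$ *balanced* if it contains $e_1,\dots,e_m$ and there are $a_r>0$ with $\sum_r a_ru_ru_r^T=I$. Repetitions are allowed. We consider probability distributions on $[L]^m$, $L\ge2$, of the form

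$$P(x)\propto\prod_{r=1}^R\psi_r(u_r^Tx),\qquad \psi_r:\mathbb Z\to[0,\infty). \tag{3}$$

**Lemma 2.** *Let $P$ be given by (3) with a balanced list. There is a sequence of GB-RBMs with $(L-1)\sum_r\|u_r\|_1$ hidden units along which $\sigma\to0$ and the law of $\mu(h)$ converges to $P$ in total variation.*

*Proof.* We may assume that all $\psi_r$ are positive, since the general case follows by approximation. Put $g_r=\log\psi_r$. On $[L]^m$, the form $u_r^Tx$ has a minimum $\alpha_r$ and the maximum $\alpha_r+n_r$, where $n_r=(L-1)\|u_r\|_1$.

For each $r$, create a block of hidden units $h_{r,1},\dots,h_{r,n_r}$. They share the weight vector $a_ru_r$ and have biases

$$c_{r,l}=-\frac{a_r(\alpha_r+l-\frac12)}{\sigma^2}+g_r(\alpha_r+l)-g_r(\alpha_r+l-1).$$

Set $b=\sum_ra_r\alpha_ru_r$. If $s_r$ units of block $r$ are active and $k_r=\alpha_r+s_r$, then $\mu=\mu(h)=\sum_ra_rk_ru_r$. Expanding the square and using balance gives

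$$\sum_ra_r(k_r-u_r^T\mu)^2=\sum_ra_rk_r^2-\|\mu\|^2. \tag{4}$$

Let $\rho_r=\sum_l l\,h_{r,l}-s_r(s_r+1)/2$. This is a nonnegative integer, and it vanishes exactly when the active units of block $r$ are the first $s_r$. We have

$$\sum_l\big(\alpha_r+l-\tfrac12\big)h_{r,l}=\frac{k_r^2-\alpha_r^2}{2}+\rho_r .$$

Inserting this and (4) into (2) yields $p(h)\propto\exp(-E(h)/\sigma^2+G(h))$, where

$$E(h)=\sum_ra_r\Big(\tfrac12(k_r-u_r^T\mu)^2+\rho_r\Big),$$

$$G(h)=\sum_{r,l}\big(g_r(\alpha_r+l)-g_r(\alpha_r+l-1)\big)h_{r,l}.$$

Neither function depends on $\sigma$, and $E\ge0$.

Suppose $E(h)=0$. Then $k_r=u_r^T\mu$ and $\rho_r=0$ for all $r$, so $\mu$ determines $h$. The blocks of the unit vectors show that $\mu\in[L]^m$. Conversely, for $x\in[L]^m$, activate the first $u_r^Tx-\alpha_r$ units of each block. Balance gives $\mu=x$ and hence $E=0$.

Thus $\mu$ is a bijection from the zeros of $E$ to $[L]^m$. At the zero belonging to $x$, the sum $G$ telescopes to $\sum_rg_r(u_r^Tx)$ plus a constant. Letting $\sigma\to0$ proves the claim. □

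**Lemma 3.** *Let $L=KQ$ for an integer $K\ge1$, and let $P$ be given by (3) with arbitrary integer vectors. Then the law of $\lfloor x/K\rfloor$ under $P$ belongs to $\mathcal R(N)$ for*

$$N=(L-1)\Big(2m^2+\sum_r\|u_r\|_1\Big).$$

*If the list is balanced, the term $2m^2$ can be omitted.*

*Proof.* If the list is not balanced, we extend it by vectors whose factors are constant. Let $A=\sum_ru_ru_r^T$ and $a=\frac12(2m+\sum_r\|u_r\|_1^2)^{-1}$. Give each $u_r$ the coefficient $a$. For $j<k$, append $e_j\pm e_k$ with coefficients $a(1+\max\{\mp A_{jk},0\})$.

The weighted sum of outer products is now diagonal, with entries

$$a\Big(A_{jj}+\sum_{k\ne j}(2+|A_{jk}|)\Big)\le\tfrac12 .$$

Appending the $e_j$ with suitable coefficients, each at least $\frac12$, turns it into $I$. The appended vectors have total $\ell_1$-norm at most $2m^2$.

Now apply Lemma 2 and transform each visible coordinate by $v_j\mapsto(v_j+\frac12)/K$. This sends $x\in[L]^m$ to an interior point of the cell $\lfloor x/K\rfloor$. Since $\sigma\to0$, the quantized distributions converge to the required law. □

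*Size of the parameters.* If the $\psi_r$ take values in $\{0,1\}$, then total variation error $\epsilon$ in Lemma 3 is reached with all parameters and $1/\sigma$ bounded by a polynomial in $N$ and $\log(1/\epsilon)$.

To see this, use the extended list. Let $a_*$ be its least coefficient and $U$ its largest $\ell_1$-norm. Both $1/a_*$ and $U$ are polynomial in $N$. Suppose $E(h)<a_*/(2(1+U)^2)$. Then all $\rho_r$ vanish and $|k_r-u_r^T\mu|<1/(1+U)$ for all $r$. Let $x_j$ be the value of $k_r$ in the block of $e_j$. It follows that $|k_r-u_r^Tx|<1$, so $k_r=u_r^Tx$, $\mu=x$ and $E(h)=0$. Every nonzero value of $E$ is therefore at least $a_*/(2(1+U)^2)$.

Replacing the zeros of the $\psi_r$ by $e^{-\lambda}$ changes $P$ by at most $L^me^{-\lambda}$ and gives $|G|\le N\lambda$. The states with $E>0$ then have total probability at most

$$2^N\exp\Big(2N\lambda-\frac{a_*}{2(1+U)^2\sigma^2}\Big).$$

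The visible noise moves a grid point out of its cell with probability at most $2me^{-1/(8\sigma^2)}$, where $\sigma$ is taken before rescaling. Polynomial values of $\lambda$ and $1/\sigma$ make each of the three errors at most $\epsilon/3$.

### 3.2. Finite mixtures

For a mixture, it suffices to write the component index into the low digits of every coordinate and to require that neighboring copies agree.

**Theorem 4.** *Let $f$ be a mixture of $n$ arbitrary product distributions on $\mathbb R^m$. Then $f_Q\in\mathcal R(5mnQ)$.*

*Proof.* Write $f_Q(y)=\sum_{i\in[n]}\pi_i\prod_jf_{i,j}(y_j)$. Take $K=n$, and write $x_j=ny_j+i_j$ with $y_j\in[Q]$ and $i_j\in[n]$. Define

$$P(x)=\pi_{i_1}\prod_{j=1}^mf_{i_j,j}(y_j)\prod_{j=1}^{m-1}\mathbf 1\{n\text{ divides }x_j-x_{j+1}\}.$$

The last product forces $i_1=\dots=i_m$. Hence $P$ is a probability distribution under which $y=\lfloor x/n\rfloor$ has law $f_Q$.

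It has the form (3) for the list of all $e_j$ and $e_j\pm e_{j+1}$. Giving the latter vectors coefficient $\frac18$ produces a diagonal matrix with entries at most $\frac12$, so the list is balanced. Its total $\ell_1$-norm is $m+4(m-1)<5m$, and Lemma 3 applies. □

As in the theorem of Krause et al. (2013), the number of hidden units does not depend on the accuracy. The divergence $\mathrm{KL}(f_Q\|p_Q)$ tends to zero along the approximating sequence. So does $\mathrm{KL}(p_Q\|f_Q)$ if $f_Q$ is positive, as it is for Gaussian mixtures. The components may overlap, and their marginals need not be Gaussian.

### 3.3. General latent variables

If there are many latent variables, we distribute them over the coordinates.

**Theorem 5.** *Consider variables $y_1,\dots,y_m\in[Q]$ and finitely many latent variables with finite ranges. Let their joint distribution be proportional to a product of nonnegative factors, each depending on at most $d\ge2$ variables. Suppose the latent variables can be divided into $m$ groups with at most $K$ joint states each. Then the marginal law of $y$ belongs to $\mathcal R(2(mKQ)^d)$.*

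*Proof.* Encode the state of group $j$ injectively as $z_j\in[K]$, and put $x_j=Ky_j+z_j$ and $L=KQ$. A factor depending only on $x_j$ excludes unused codes. Every factor now depends on at most $d'=\min\{d,m\}$ coordinates of $x$.

For each set $J=\{j_1,\dots,j_{d'}\}$ of $d'$ coordinates, let $u_J=\sum_iL^{i-1}e_{j_i}$. The number $u_J^Tx$ determines $x_{j_1},\dots,x_{j_{d'}}$, which are its digits in base $L$. Assigning each factor to a set $J$ that contains its coordinates brings the law of $x$ into the form (3).

There are at most $m^d$ sets $J$, and $(L-1)\|u_J\|_1<L^d$. Lemma 3 therefore requires at most $2m^2L+m^dL^d\le2(mL)^d$ hidden units. □

**Corollary 6.** *Let $Q=2$, and let a nonempty set $A\subseteq\{0,1\}^m$ be decided by a Boolean circuit with $s$ gates of fan-in two. The uniform distribution on $A$ belongs to $\mathcal R(N)$ for $N=128\,m^3\,8^{s/m}$. Total variation error $\epsilon$ is attained with parameters and $1/\sigma$ polynomial in $N$ and $\log(1/\epsilon)$.*

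*Proof.* Take the gate values as latent variables. One $\{0,1\}$-valued factor checks each gate, and a further one checks that the output is one. Every $y\in A$ has exactly one consistent assignment, and other vectors have none. Apply Theorem 5 with $d=3$ and $K=2^{\lceil s/m\rceil}$, together with the estimate following Lemma 3. □

Inner product modulo two has a circuit with fewer than $m$ gates. The uniform distribution on its accepting inputs can thus be approximated to exponentially small error with $O(m^3)$ hidden units and polynomially bounded parameters. A binary RBM with polynomially bounded weights needs exponentially many hidden units merely to favor all accepting inputs over all others by a constant factor (Martens et al., 2013). With such weights, thresholded Gaussian units can therefore be exponentially more efficient than binary units, even on binary data.

The corollary is also an obstacle to lower bounds. If the uniform distributions on sets $A_m$ need superpolynomially large quantized GB-RBMs, then the $A_m$ have no circuits of size $O(m\log m)$. No such circuit lower bound is known for a language in NP.

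### 3.4. Deep belief networks

Theorem 5 does not apply to a DBN directly, because the normalizing constant of a directed unit depends on all of its parents. We first show that it is enough to know the input of the unit coarsely. We then certify this coarse value with a latent variable of polynomial range.

**Lemma 7.** *Let $2\le q\le Q$ and $0<\delta\le1$. Let $\pi(\cdot|t)$ be distributions on $[q]$, indexed by an interval and stochastically nondecreasing in $t$. The interval can be partitioned into at most $Q/\delta$ intervals $I$, with distributions $\tilde\pi(\cdot|I)$, such that*

$$\pi(y|t)\le(1+Q\delta)\,\tilde\pi(y|I)\qquad\text{for all }t\in I,\ y\in[q].$$

*Proof.* The mean $F(t)=\sum_{y=1}^{q-1}\pi(\{y,\dots,q-1\}|t)$ is nondecreasing and lies in $[0,q-1]$. Partition according to the value of $\lfloor F(t)/\delta\rfloor$. This gives at most $(q-1)/\delta+1\le Q/\delta$ intervals.

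Between two points of one interval, all tail probabilities change in the same direction, and each by at most $\delta$. Every point probability thus changes by at most $\delta$. Choose $t_I\in I$ and set $\tilde\pi(y|I)=(\pi(y|t_I)+\delta)/(1+q\delta)$. □

The next lemma is a form of the decomposition of threshold functions into exact threshold functions by Hansen & Podolskii (2010). We include a proof.

**Lemma 8.** *There is an absolute constant $C$ with the following property. For every affine function $t$ and every interval $I$, the set $\{h\in\{0,1\}^S:t(h)\in I\}$ is a disjoint union of at most $CS^7$ sets, each of which is the zero set in $\{0,1\}^S$ of a sum of squares of affine functions.*

*Proof.* First consider a halfspace, represented as in Theorem 1. Choose $\Lambda=O(S\log(2S))$ with $2^\Lambda>\max_i|w_i|$, and define

$$t_l(h)=\lfloor w_0/2^l\rfloor+\sum_{i=1}^S\lfloor w_i/2^l\rfloor h_i,\qquad 0\le l\le\Lambda.$$

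Then $0\le t_l-2t_{l+1}\le S+1$ and $t_\Lambda\le0$. For each $h$, the indices with $t_l(h)\ge0$ therefore form an initial segment. It is nonempty exactly when $h$ lies in the halfspace.

If the segment ends at $\Lambda$, then $t_\Lambda(h)=0$. If it ends at $l<\Lambda$, then $0\le t_l(h)\le S-1$ and $-S\le t_{l+1}(h)\le-1$. So the halfspace is the disjoint union of $\{t_\Lambda^2=0\}$ and the sets

$$\{(t_l-\alpha)^2+(t_{l+1}-\beta)^2=0\},$$

taken over integers $0\le l<\Lambda$, $0\le\alpha<S$ and $-S\le\beta<0$. These are $1+\Lambda S^2$ sets.

An interval condition is an intersection of two halfspace conditions, possibly trivial ones. Intersect the two partitions and add the corresponding sums of squares. This gives $O(S^6\log^2(2S))=O(S^7)$ sets. □

**Theorem 9.** *There is an absolute constant $\kappa$ such that the following holds. Let $f$ be the visible distribution of a network of type $(S,T)$ with arbitrary weights, let $Q\ge2$, and let $0<\epsilon\le1$. Then a GB-RBM with at most*

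$$8^{S/m}\,(mSQ/\epsilon)^{\kappa(1+T/m)}$$

*hidden units matches $f$ up to $\epsilon$.*

*Proof.* Index the directed hidden units and the visible units by $i=1,\dots,M$, where $M=T+m$. Let $o_i$ be the state of unit $i$, quantized if the unit is visible, and let $t_i(h)$ be its input. The joint law of the hidden state and the quantized visible state is

$$f(h,y)=\beta(h)\prod_{i=1}^M\pi_i(o_i|t_i(h)),$$

where $\beta$ is the distribution in step 1 of Section 2.3.

Apply Lemma 7 to each $\pi_i$ with $\delta=\epsilon/(2MQ)$, and let $I_i(h)$ be the interval containing $t_i(h)$. Then

$$\tilde f(h,y)=\beta(h)\prod_{i=1}^M\tilde\pi_i(o_i|I_i(h))$$

is a probability distribution, because it can be sampled in the same order. It satisfies

$$f(h,y)\le(1+Q\delta)^M\tilde f(h,y)\le e^{\epsilon/2}\tilde f(h,y). \tag{5}$$

For each $i$, apply Lemma 8 to all the intervals. This partitions $\{0,1\}^S$ into at most $K_0=\lceil CS^7Q/\delta\rceil$ nonempty sets $\{h:\ell_{i,z}(h)=0\}$, indexed by $z$. Each $\ell_{i,z}$ is a nonnegative polynomial of degree at most two, and $I_i(h)$ has a constant value $I_{i,z}$ on its zero set.

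Introduce a latent variable $z_i$ ranging over these indices. For $\lambda>0$, put

$$P_\lambda(h,z,y)\propto\beta(h)\prod_{i=1}^M\tilde\pi_i(o_i|I_{i,z_i})\,\exp\big(-\lambda\ell_{i,z_i}(h)\big). \tag{6}$$

For every $h$, exactly one vector $z$ makes all $\ell_{i,z_i}(h)$ vanish. Hence the $(h,y)$-marginal of $P_\lambda$ tends to $\tilde f$ as $\lambda\to\infty$.

Next we count the variables in each factor. The function $\beta$ is a product of factors in at most two hidden units. The term $\tilde\pi_i(o_i|I_{i,z_i})$ depends only on $o_i$ and $z_i$. Expanding $\ell_{i,z_i}$ into monomials splits its exponential into factors that depend on $z_i$ and at most two hidden units. Theorem 5 thus applies with $d=3$.

Distributing the $S$ bits and the $M$ variables $z_i$ evenly over $m$ groups gives $K=2^{\lceil S/m\rceil}K_0^{\lceil M/m\rceil}$. For every $\lambda$, the $y$-marginal of $P_\lambda$ therefore lies in $\mathcal R(N)$, where

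$$N=2(mKQ)^3\le16\,(mQ)^3\,8^{S/m}\,K_0^{3(2+T/m)}.$$

Since $\mathcal R(N)$ is closed, it contains the $y$-marginal of $\tilde f$. Summing (5) over $h$ and using the last sentence of Section 2.2 gives (1). Finally, $K_0=O(S^7(m+S)Q^2/\epsilon)$ and $mSQ/\epsilon\ge2$, so $N$ obeys the stated bound. □

The bound is polynomial in $m$, $Q$ and $1/\epsilon$ whenever $S=O(m\log m)$ and $T=O(m)$.

For two hidden layers, the upper one need not be stored at all if its weights are bounded. It may then have any polynomial width.

**Theorem 10.** *Consider a DBN with visible units as in Section 2.3, a first hidden layer of $S$ units, and a top layer of $S'$ units. Suppose the weights between the two hidden layers have absolute value at most $B\ge1$. For $0<\epsilon\le1$, its visible distribution is matched up to $\epsilon$ by a GB-RBM with*

$$(mSS'BQ/\epsilon)^{O(1+S/m)}$$

*hidden units, where the implied constant is absolute.*

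*Proof.* After summing out the top layer, the first hidden layer has law

$$\beta(h)\propto e^{\theta^Th}\prod_{a=1}^{S'}\big(1+e^{w_a^Th+\theta'_a}\big).$$

Let $\eta=\epsilon/(8SS')$, and round each $w_a$ to the nearest vector $\eta\omega_a$ with $\omega_a\in\mathbb Z^S$. The function $\log(1+e^t)$ is 1-Lipschitz. The unnormalized log-probabilities therefore change by at most $\epsilon/8$, and the normalized ones by at most $\epsilon/4$.

Treat the $m$ visible units as in the proof of Theorem 9. This produces (6) with the rounded $\beta$, and the total loss in (5) becomes $3\epsilon/4$. It remains to realize the $y$-marginal of (6) with a number of hidden units independent of $\lambda$.

Put $k=\lceil S/m\rceil$ and $A=\lceil2S(B/\eta+1)\rceil+1$, so that $\|\omega_a\|_1<A/2$ for all $a$. Arrange the hidden bits as $h_{j,l}$ with $1\le j\le m$ and $l\in[k]$, padding bits and weights with zeros. Encode

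$$x_j=\sum_{l\in[k]}h_{j,l}A^l+A^k(z_j+K_0y_j).$$

Then $y=\lfloor x/K\rfloor$ for $K=A^kK_0$. Let $L=KQ$, and exclude unused codes by factors in single coordinates. All factors except those of the top units depend on at most three coordinates of $x$ and are handled as in Theorem 5.

For a top unit with integer weights $\omega$, we use Kronecker substitution and set $u_j=\sum_l\omega_{j,l}A^{k-1-l}$. Multiplying out gives

$$u^Tx\equiv\sum_{i=0}^{k-1}\gamma_iA^i\pmod{A^k},\qquad \gamma_i=\sum_j\ \sum_{l-l'=k-1-i}\omega_{j,l}h_{j,l'}.$$

Each $|\gamma_i|$ is at most $\|\omega\|_1<A/2$. Reducing modulo $A,A^2,\dots,A^k$ therefore recovers $\gamma_0,\dots,\gamma_{k-1}$ in turn from $u^Tx$. Since $\gamma_{k-1}=\omega^Th$, the factor of the top unit is a function of $u^Tx$ on valid codes.

Finally, $\|u\|_1\le A^k\le L$. Lemma 3 requires at most $2(mL)^3+S'L^2$ hidden units, which is of the stated form. □

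Noise can take the place of quantization. Convolving a GB-RBM with a Gaussian keeps the hidden distribution and the means in (2), and only raises the variance with which $v$ is drawn. This one extra parameter gives approximation in the ordinary KL-divergence.

**Corollary 11.** *Let $f$ be the visible density of a network of type $(S,T)$ with Gaussian visible units of variance $\tau^2$, whose conditional means lie in an axis-parallel cube of edge length $D$. Let $0<\epsilon\le1$. There is a GB-RBM $p$ with*

$$\mathrm{KL}\big(f\,\|\,p*\mathcal N(0,\tau^2I)\big)\le\epsilon$$

*whose size is bounded as in Theorem 9, with accuracy $\epsilon/2$ and $Q=\lfloor (D/\tau)\sqrt{m/\epsilon}\rfloor+3$.*

*Proof.* Rescale and translate so that $\tau^2=m/\epsilon$ and all conditional means lie in $[1,Q-1)^m$. Let $\nu$ be the law of the conditional mean and $\varphi=\mathcal N(0,\tau^2I)$, so that $f=\nu*\varphi$. Theorem 9, applied to noise-free visible units, gives a GB-RBM $p$ that matches $\nu$ up to $\epsilon/2$.

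For each cell $y$ with $\nu_Q(y)>0$, let $\nu_y$ and $p_y$ be the conditional laws on that cell. Then

$$f=\sum_y\nu_Q(y)\,\nu_y*\varphi,\qquad p*\varphi\ge e^{-\epsilon/2}\sum_y\nu_Q(y)\,p_y*\varphi.$$

These cells are unit cubes. Two Gaussians of variance $\tau^2$ with means in one unit cube have divergence at most $m/(2\tau^2)=\epsilon/2$. Joint convexity of the KL-divergence completes the proof. □

### 3.5. A lower bound

The polynomial dependence on $Q$ cannot be replaced by a polynomial in the number of bits $\log Q$. The proof counts regions of a hyperplane arrangement, a standard tool for RBMs (e.g., Montúfar & Morton, 2015).

**Theorem 12.** *Let $Q\ge2J+1$ for an integer $J\ge1$, and let $P$ be uniform on $\{1,3,\dots,2J-1\}^m$. Suppose a GB-RBM with $N$ hidden units and arbitrary parameters has a quantized law within total variation distance $\frac14$ of $P$. Then $N\ge m(J/71-1)$.*

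*Proof.* Let $(V,H)$ be drawn from the RBM. The set $O=\{v\in\mathbb R:\lfloor v\rfloor\text{ odd}\}$ contains $V_1$ with probability at least $\frac34$, and a unit shift maps $O$ to its complement. A unit shift changes a Gaussian of variance $\sigma^2$ by at most $1/(\sigma\sqrt{2\pi})$ in total variation, and the same holds for a mixture of such Gaussians. Hence $\frac12\le1/(\sigma\sqrt{2\pi})$, so $\sigma<1$. Markov's inequality now gives

$$\Pr\big(\|V-\mu(H)\|\le2\sqrt m\big)\ge\tfrac34. \tag{7}$$

We can generate $H$ from $V$ by $H_i=\mathbf 1\{(W^TV)_i/\sigma^2+c_i+\xi_i>0\}$, where the $\xi_i$ are standard logistic variables independent of each other and of $V$. Fix a value of $\xi$ for which (7) still holds. Outside a null set, $H$ is then constant on each region of an arrangement of at most $N$ hyperplanes. The number of regions is at most

$$\sum_{i=0}^m\binom Ni\le\binom{N+m}{m}\le\Big(\frac{e(N+m)}m\Big)^m .$$

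So $V$ lies with probability at least $\frac34$ in a union of this many balls of radius $2\sqrt m$. The cells meeting these balls have $P$-probability at least $\frac12$.

Every cell in the support of $P$ is a unit cube. If it meets one of the balls, it lies in the concentric ball of radius $3\sqrt m$, whose volume is at most $(18\pi e)^{m/2}<13^m$. Therefore

$$\tfrac12J^m\le\Big(\frac{13e(N+m)}m\Big)^m .$$

Taking $m$th roots and using $26e<71$ proves the claim. □

Since $P$ is a product distribution, the order $mQ$ in Theorem 4 is optimal for fixed $n$ and large $Q$. For $J=2^k$, a Gaussian DBN approximates $P$ arbitrarily well with $mk$ independent fair bits in its first hidden layer, read as binary expansions. Depth thus retains an exponential advantage in the number of bits of resolution.

## 4. Conclusions

At resolution $Q$, a GB-RBM with $O(mnQ)$ hidden units approximates every mixture of $n$ product distributions. This includes the mixtures for which Krause et al. (2013) used a second hidden layer. With $\mathrm{poly}(m,Q,1/\epsilon)$ hidden units, it matches every DBN with $O(m)$ hidden units and monotone one-parameter visible units, regardless of depth and weights. For these targets, neither the geometry of the RBM's means nor the coupling of its mixing coefficients causes a superpolynomial loss in quantized likelihood.

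These results concern representation only. The constructed densities consist of narrow peaks inside each cell, so their likelihood on unquantized or uniformly dequantized data may be poor. We make no claim that training finds them or that Gibbs sampling mixes on them, and the exponents in Theorems 9 and 10 are large.

It remains open whether the exponential dependence on $S/m$ is necessary at fixed $Q$. By Corollary 6, proving any superpolynomial lower bound at $Q=2$ for uniform distributions on explicit sets would require a new lower bound for Boolean circuits.
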